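# A Pigeonhole Proof of the Improvement Guarantee for HR-Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The HR-Bandit algorithm of Cao, Gao and Keyvanshokooh chooses a treatment and a change to the patient's features, and consults a human expert when it is uncertain. Its main guarantee is a regret bound of order $\tilde O(\min\{\eta T,d\sqrt{KT}\})$, where $\eta$ bounds the expert's error. We give a short, self-contained proof with the original constants. A pigeonhole argument replaces the elliptical potential lemma, and a direct comparison of rewards replaces the chaining of confidence intervals. The proof also halves the first term of the bound and removes a factor of order $\sqrt{\log T}$ from the second.

## 1 Introduction

Suppose a clinic lets a learning algorithm recommend one of $K$ treatments to each of $T$ patients. With the treatment comes a *recourse*, a feasible change to the patient's $d$ features. When the algorithm is unsure, it asks a physician and tests the answer against its data. The clinic would like to do about as well as the physician at first, and about as well as a bandit algorithm in the long run.

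Cao, Gao and Keyvanshokooh (2025), henceforth CGK, design HR-Bandit for this purpose. Their main result, the *improvement guarantee* (Theorem 4 there), assumes that the expert is within $\eta$ of optimal and that all confidence widths in a round agree up to a factor $\zeta$. It concludes that, with probability at least $1-\delta$,

$$
\mathsf{Regret}(T)\le 2\min\Big\{\eta T,\ (\zeta+1)\,\rho(T)\sqrt{2dKT\log\big(1+T\beta_{\mathcal X}^2/d\big)}\Big\}. \tag{1}
$$

Here $\rho(T)$ is the confidence radius and $\beta_{\mathcal X}$ bounds the norm of the contexts.

CGK chain the algorithm's confidence interval to the expert's, in order to charge each round to the width of the decision actually played. They sum these widths using the Cauchy–Schwarz inequality and the elliptical potential lemma. Two observations make all of these steps unnecessary:

- **A query never costs more than the uncertainty that caused it.** The expert is asked only when the algorithm's interval is longer than $\eta$, and such a round has regret at most $\eta$.
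- **One narrow interval makes all intervals narrow.** After $t$ rounds, some past decision has width at most $\rho(t)\sqrt{dK/t}$, by averaging. Every other width is within a factor $\zeta$ of it.

Our contributions are the following.

1. We prove (1) from these observations. We use no lemma of CGK, and we prove the confidence bound that they cite. The only non-elementary result we quote is Ville's inequality.
2. We strengthen (1) to $\min\{\eta T,\,4\zeta\rho(T)\sqrt{dKT}\}$, and we remove the factor $1+\zeta$ from their one-step bound.
3. We settle the dependence on $\beta_{\mathcal X}$. For $\beta_{\mathcal X}\le1$ we obtain (1) exactly as printed. For $\beta_{\mathcal X}>1$ the printed statement needs two repairs: a square is missing in the radius, and the first round needs an extra term if $K=1$ or $T=1$. We prove the repaired statement and show that it is false without either repair.

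## 2 Related Work

**Recourse and Human-AI Collaboration:** The model, the algorithm and the bound (1) are due to CGK, whose proof is the closest earlier work. We keep one step of it, namely that a rejected proposal is no better than the decision played instead. Su et al. (2025) also study a contextual bandit that requests human help according to its confidence. We propose no new algorithm and change only the analysis.

**Contextual Bandits:** The standard analysis of optimistic linear bandits combines a self-normalized confidence bound with the elliptical potential lemma (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020, Chapters 19–20). Our Lemma 1 is that confidence bound, with its usual proof by the method of mixtures (de la Peña et al., 2004), and we claim no novelty for it. Carpentier et al. (2020) give another proof of the potential lemma. Ben Yahmed et al. (2026) avoid that lemma and its $\sqrt{\log T}$ factor for LinUCB by proving spectral growth of the design matrix. Our argument needs no spectral growth.

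**Experimental Design:** The fact that the leverages of a $d$-dimensional design sum to at most $d$ is classical (Kiefer and Wolfowitz, 1960; Hoaglin and Welsch, 1978). Our point is that, under the hypothesis of CGK, this fact controls every width in every round after the first.

## 3 Linear Recourse Bandits

### 3.1 Model

A *decision* is a pair $z=(x,a)$ of a context $x\in\mathcal X\subset\mathbb R^d$ and an action $a\in\mathcal A$, where $|\mathcal A|=K$. Its mean reward is $r(z)=x^\top\theta_a^*$.

In round $t$, the arriving patient determines a set $D_t\subset\mathcal X\times\mathcal A$ of feasible decisions. These keep the immutable features fixed and move the mutable ones by at most $\gamma$ in a given distance. We never use the shape of $D_t$, and we assume only that the maxima below are attained.

The learner plays $z_t=(x_t,a_t)\in D_t$ and observes $y_t=r(z_t)+\varepsilon_t$. Define

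$$
r_t^*=\max_{z\in D_t}r(z),\qquad g_t=r_t^*-r(z_t),\qquad \mathsf{Regret}(T)=\sum_{t=1}^Tg_t .
$$

Let $\mathcal F_t$ be the history up to and including the choice of $z_t$.

**Assumption 1 (Boundedness and Noise).** *We have $\|x\|\le\beta_{\mathcal X}$ on $\mathcal X$ and $\|\theta_a^*\|\le\beta_\Theta$ for all $a$. Moreover, $\mathbb E[e^{\lambda\varepsilon_t}\mid\mathcal F_t]\le e^{\lambda^2/2}$ for all real $\lambda$.*

This assumption is in force throughout.

### 3.2 Optimistic Estimates

Let $n_{ta}$ be the number of plays of action $a$ before round $t$, and put

$$
V_{ta}=I+\sum_{s<t:\,a_s=a}x_sx_s^\top,\qquad \hat\theta_{ta}=V_{ta}^{-1}\sum_{s<t:\,a_s=a}y_sx_s .
$$

The noise condition and this ridge estimator are those of the confidence theorem that CGK invoke (Lattimore and Szepesvári, 2020, Theorem 20.5). The radius is the increasing function

$$
\rho(n)=\beta_\Theta+\sqrt{2\log(K/\delta)+d\log(1+nb/d)},\qquad b=\max\{\beta_{\mathcal X},\beta_{\mathcal X}^2\}.
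$$

CGK print $b=\beta_{\mathcal X}$, which is the same when $\beta_{\mathcal X}\le1$. Appendix B shows that the square cannot be omitted in general.

Write $\|x\|_A=\sqrt{x^\top Ax}$. The *width* and the confidence bounds of $z=(x,a)$ are

$$
\mathsf{CI}_t(z)=\rho(n_{ta})\|x\|_{V_{ta}^{-1}},\qquad
\mathsf{UCB}_t(z),\ \mathsf{LCB}_t(z)=x^\top\hat\theta_{ta}\pm\mathsf{CI}_t(z).
$$

Let $\mathcal E$ be the event that $\mathsf{LCB}_t(z)\le r(z)\le\mathsf{UCB}_t(z)$ for all $t$ and $z$.

**Lemma 1 (Confidence).** *For every policy, $\Pr(\mathcal E)\ge1-\delta$.*

All proofs are given in full in Appendix A.

## 4 Human-AI Linear Recourse Bandits

### 4.1 HR-Bandit Algorithm

Given parameters $\Delta,\zeta>0$, the algorithm of CGK acts as follows in round $t$.

1. Compute a maximizer $U_t$ of $\mathsf{UCB}_t$ on $D_t$. As in CGK, the maximization is taken to be exact.
2. If $2\mathsf{CI}_t(U_t)\le\Delta$, play $U_t$.
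3. Otherwise ask the expert for a proposal $H_t\in D_t$. Play $H_t$ if it passes both tests below, and play $U_t$ if it does not.
   - *Width test:* $\mathsf{CI}_t(U_t)<\zeta\,\mathsf{CI}_t(H_t)$.
   - *Overlap test:* $\mathsf{UCB}_t(H_t)>\mathsf{LCB}_t(U_t)$.

### 4.2 Regret Analysis

The improvement guarantee of CGK has the following two hypotheses.

**Assumption 2 (Expert Quality).** *Every proposal satisfies $r(H_t)\ge r_t^*-\eta$, and $\Delta=\eta$.*

**Assumption 3 (Comparable Widths).** *For all $t\le T$ and all $z,z'\in\mathcal X\times\mathcal A$, we have $\mathsf{CI}_t(z)<\zeta\,\mathsf{CI}_t(z')$.*

Taking $z=z'$ shows that $\zeta>1$. We begin with a single round.

**Theorem 1 (Warm-Start Guarantee).** *Under Assumptions 2 and 3, on the event $\mathcal E$, every round $t\le T$ satisfies*

$$g_t\le\min\{\eta,\ 2\mathsf{CI}_t(U_t)\}.$$

**Proof Sketch:** Without a query, $g_t\le2\mathsf{CI}_t(U_t)\le\eta$ by optimism. With a query, the decision played is at least as good as the expert's, so $g_t\le\eta<2\mathsf{CI}_t(U_t)$. $\square$

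This sharpens Theorem 2 of CGK, which gives $2\min\{\eta,(1+\zeta)\mathsf{CI}_t(U_t)\}$. The potential lemma would not apply directly to our bound, since $U_t$ need not be played. The next lemma covers played and unplayed decisions alike.

**Lemma 2 (Pigeonhole Bound).** *Under Assumption 3, for $2\le t\le T$ and every $z\in\mathcal X\times\mathcal A$,*

$$\mathsf{CI}_t(z)\le\zeta\rho(t)\sqrt{\frac{dK}{t-1}}.$$

**Proof Sketch:** Some action has been played at least $(t-1)/K$ times. The leverages of its contexts sum to at most $d$, so one of them is at most $dK/(t-1)$. Compare $z$ with that past decision. $\square$

Lemma 2 also limits human effort. Whatever the quality of the expert, no query occurs in a round with $t-1\ge4\zeta^2dK\rho(t)^2/\Delta^2$.

Summing over rounds now gives the main theorem.

**Theorem 2 (Improvement Guarantee).** *Let Assumptions 2 and 3 hold. In the degenerate cases $K=1$ or $T=1$, assume also that $\beta_{\mathcal X}\le\zeta\sqrt{dK}$. Then, with probability at least $1-\delta$,*

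$$
\mathsf{Regret}(T)\le\min\big\{\eta T,\ \ 2\rho(T)\beta_{\mathcal X}T,\ \ 4\zeta\rho(T)\sqrt{dKT}\big\}. \tag{2}
$$

*The right side of (2) is at most the right side of (1).*

**Proof Sketch:** Insert Lemma 2 into Theorem 1 and sum $(t-1)^{-1/2}$. The middle term of (2) is the trivial bound, and it yields (1) for short horizons. $\square$

The extra condition in the degenerate cases is automatic when $\beta_{\mathcal X}\le1$. If it fails, the same proof still bounds the regret of rounds $2,\dots,T$. Hence (1) and (2) hold after adding $2\beta_{\mathcal X}\beta_\Theta$ for the first round.

## 5 Conclusion and Future Work

Once the confidence intervals are valid, the improvement guarantee follows from a comparison of two rewards and a trace identity. The simplification comes from using Assumption 3 in the generality in which CGK state it. We apply it to past decisions, whereas their proof applies it only to $U_t$ and $H_t$. Their results that do not make this assumption (Theorems 1, 3 and 5 there) are outside the scope of our argument. We do not know whether the linear dependence on $\zeta$ in (2) is necessary.

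## Appendix A: Proofs

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale $(M_t)_{t\ge1}$ satisfies $\Pr(\sup_tM_t\ge c)\le\mathbb E[M_1]/c$ for every $c>0$.

**Proof of Lemma 1.** Let $S_{ta}=\sum_{s<t:\,a_s=a}\varepsilon_sx_s$. Completing the square in a Gaussian integral gives

$$
M_t:=\sum_a\int_{\mathbb R^d}e^{w^\top S_{ta}-\frac12w^\top V_{ta}w}\frac{dw}{(2\pi)^{d/2}}
=\sum_a\frac{\exp\big(\frac12\|S_{ta}\|^2_{V_{ta}^{-1}}\big)}{\sqrt{\det V_{ta}}}.
$$

Round $t$ changes only the integrand for $a_t$. It multiplies this integrand by $e^{\lambda\varepsilon_t-\lambda^2/2}$ with $\lambda=w^\top x_t$, a factor whose conditional mean is at most $1$. By Tonelli's theorem, $(M_t)$ is a nonnegative supermartingale, and $M_1=K$.

With probability at least $1-\delta$, therefore, $M_t<K/\delta$ for all $t$. Then for all $t$ and $a$,

$$
\|S_{ta}\|^2_{V_{ta}^{-1}}\le2\log\frac K\delta+\log\det V_{ta}\le2\log\frac K\delta+d\log\Big(1+\frac{n_{ta}b}d\Big),
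$$

where the second step is the AM–GM inequality $\det V\le(\operatorname{tr}V/d)^d$. Finally, $\hat\theta_{ta}-\theta_a^*=V_{ta}^{-1}(S_{ta}-\theta_a^*)$ and $V_{ta}\succeq I$, so

$$
|x^\top(\hat\theta_{ta}-\theta_a^*)|\le\|x\|_{V_{ta}^{-1}}\big(\|S_{ta}\|_{V_{ta}^{-1}}+\beta_\Theta\big)\le\mathsf{CI}_t(x,a).\qquad\square
$$

**Proof of Theorem 1.** If $2\mathsf{CI}_t(U_t)\le\eta$, then $U_t$ is played. On $\mathcal E$ we have $r_t^*\le\mathsf{UCB}_t(U_t)$ and $r(U_t)\ge\mathsf{LCB}_t(U_t)$. Hence $g_t\le2\mathsf{CI}_t(U_t)\le\eta$.

Otherwise the expert is asked, and $H_t$ passes the width test by Assumption 3. So either $H_t$ is played, or it fails the overlap test and

$$r(U_t)\ge\mathsf{LCB}_t(U_t)\ge\mathsf{UCB}_t(H_t)\ge r(H_t).$$

In both cases $r(z_t)\ge r(H_t)$, so $g_t\le\eta<2\mathsf{CI}_t(U_t)$. $\square$

**Proof of Lemma 2.** Choose $a$ with $n_{ta}\ge(t-1)/K$, and write $V=V_{ta}$. Then

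$$
\sum_{s<t:\,a_s=a}\|x_s\|_{V^{-1}}^2=\operatorname{tr}\big(V^{-1}(V-I)\big)\le d .
$$

Some term is therefore at most $dK/(t-1)$. For that $s$, Assumption 3 gives

$$\mathsf{CI}_t(z)<\zeta\,\mathsf{CI}_t(x_s,a)\le\zeta\rho(t)\sqrt{dK/(t-1)}.\qquad\square$$

**Proof of Theorem 2.** By Lemma 1 we may work on $\mathcal E$. Theorem 1 and the bound $\mathsf{CI}_t\le\rho(T)\beta_{\mathcal X}$ give the first two terms of (2).

For the third term, let $C=\zeta\rho(T)\sqrt{dK}$. We have $\mathsf{CI}_1\le C$. This is immediate if $\beta_{\mathcal X}\le\zeta\sqrt{dK}$. If instead $K,T\ge2$, any action $a'\ne a_1$ is still unplayed at the start of round 2, so $\mathsf{CI}_1(x,a)=\mathsf{CI}_2(x,a')\le C$ by Lemma 2. Theorem 1 and Lemma 2 now give

$$
\mathsf{Regret}(T)\le2C\Big(1+\sum_{j=1}^{T-1}\frac1{\sqrt j}\Big)\le4C\sqrt T,
$$

which proves (2).

To compare with (1), put $u=T\beta_{\mathcal X}^2/d$ and $L=\log(1+u)$.

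- If $u\ge7$, then $L\ge2$, so $2\zeta\sqrt{dKT}\le(\zeta+1)\sqrt{2dKTL}$.
- If $u<7$, then $L\ge u/(1+u)\ge u/8$, so $\beta_{\mathcal X}T=\sqrt{dTu}\le2\sqrt{2dTL}\le(\zeta+1)\sqrt{2dKTL}$.

Multiplying by $2\rho(T)$ gives (1) in either case. $\square$

## Appendix B: Discussion on Assumptions

The proofs above do not use this appendix. Its two examples show that neither repair for $\beta_{\mathcal X}>1$ can be dropped. Write $\beta=\beta_{\mathcal X}$, and fix $\beta_\Theta=1$ and $\delta<1/2$. The expert is always optimal.

**The degenerate cases.** Let $K=1$ or $T=1$. Take $d=1$ and $\mathcal X=\{\pm\beta\}$, with both contexts feasible. All widths in a round are equal, so Assumption 3 holds with $\zeta=2$. Set $\eta=2\rho(0)\beta$, so that there is no query in round 1.

Give all actions the same parameter $\theta\in\{\pm1\}$. For one of the two signs, $g_1=2\beta$ with probability at least $1/2$. The right side of (1) is $O(\log\beta)$, so (1) fails for large $\beta$.

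**The square in the radius.** Suppose $\rho$ is defined with $b=\beta$. We construct adaptively chosen contexts for which (1) fails with probability one. The example is in the spirit of the lower bounds for self-normalized martingales of Chen et al. (2026).

Take $d=7$, $K=2$, $\theta_1^*=\theta_2^*=e_7$, $\beta=2^{n/10}$ and $\mathcal X=\{1\le\|x\|\le\beta\}$. Let distinct contexts be at distance $1$ if they are opposite and $2$ otherwise, and let $\gamma=1$. A patient $x$ then has feasible set $\{\pm x\}\times\{1,2\}$.

As $n\to\infty$, we have $\rho(n)^2/n\to0.7\log2<1/2$. Fix $n\ge10$ such that

$$m:=2^{-n/2}\big(\sqrt{n/2}-\rho(n)\big)\in(0,1).$$

Choose $N\ge n$ with $\beta\rho(6N)/\sqrt N<m/2$, and then $c>0$ with $c\rho(6N)<m/4$. Let $T=6N+n+1$ and $0<\eta<c/T$. All widths up to round $T$ lie between $(1+T\beta^2)^{-1/2}$ and $\beta\rho(T)$, so Assumption 3 holds for a large enough $\zeta$. Put $W=e_7^\perp$, on which every mean reward is zero.

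1. *The first $6N$ rounds.* Present each of $e_1,\dots,e_6$ exactly $N$ times, with zero noise, and let the expert propose action 2. All estimates stay zero and action 1 has width at least $1$, so the expert is always asked and followed.

2. *The next $n$ rounds.* Let the noise be uniform on $\{\pm1\}$. Write $V,\hat\theta$ for the statistics of action 1, and $Q=\hat\theta^\top V\hat\theta$. We maintain $\hat\theta\in W$, $\det V=2^k$ and $Q=k/2$ after $k$ of these rounds.

   The second smallest eigenvalue of $V$ on $W$ is at most $2^{k/5}\le\beta^2$. The span of the two lowest eigenvectors therefore contains some $x\perp\hat\theta$ with $\|x\|_{V^{-1}}=1$ and $1\le\|x\|\le\beta$. Present this $x$, and let the expert propose $U_t$. Action 1 is played, because its upper bound is at least $1$ and that of action 2 is below $m/2$. The determinant doubles. Since $x\perp\hat\theta$ and $\varepsilon_t^2=1$, the quantity $Q$ grows by $x^\top(V+xx^\top)^{-1}x=1/2$.

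3. *The last round.* Let $v=V\hat\theta/\|V\hat\theta\|$. Then $\mathsf{LCB}_T(v,1)=(\sqrt Q-\rho(n))\|v\|_{V^{-1}}\ge m$. Present $x=v-ce_7$. By the choice of $N$ and $c$,

$$
\mathsf{LCB}_T(x,1)>\tfrac34m>\mathsf{UCB}_T(\pm x,2),\qquad \mathsf{UCB}_T(-x,1)=-\mathsf{LCB}_T(x,1)<0 .
$$

Thus $U_T=(x,1)$, and both optimal proposals $(-x,a)$ fail the overlap test. The regret is $2c>2\eta T$, contradicting (1).
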